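\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\res}{res}

\title{Learning Arbitrary Linear Transformations\\ via Reweighted Convex Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a general family of continuous linear transformations can be learned efficiently from pairs of nearby points, when the transformation relating each pair is hidden. We show that it can. In the first-order model of Lie group learning with random strengths, a short sequence of reweighted trace norm relaxations learns \emph{every} family of $K$ generators on $\R^d$, under \emph{every} distribution of data points. For bounded strengths, it finds the tangent spaces to precision $\eta$ at all but an $\eps$ fraction of points, in polynomial time, from $d\cdot\mathrm{poly}(K,1/\eps,\log(d/\eta))$ pairs. No compactness, commutativity, incoherence or conditioning assumption is needed, and the dependence on $d$ is optimal up to logarithms. As consequences, we recover any integer matrix Lie algebra exactly up to equivalence of generic orbits, disentangle independent non-Gaussian strengths, and learn from nearest neighbors in unlabeled clustered data.
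\end{abstract}

\section{Introduction}

Much of the variation in data comes from continuous transformations such as shifts, shears and changes of illumination. To first order, these are described by matrices $A_1,\dots,A_K$: a point $x$ moves in the direction $\sum_k t_kA_kx$, with hidden strengths $t_k$. Learning the matrices from pairs of nearby points is a problem that goes back to Rao and Ruderman~\cite{rao}, and its natural objective is nonconvex. Hashimoto, Duchi and Liang~\cite{hdl} proposed a trace norm relaxation and demonstrated that it is effective on images. Their analysis leaves two gaps. First, it shows that good weights exist, but these weights are built from the hidden strengths, and no algorithm is shown to find them. Second, it assumes isotropic points, whereas the aim of the semiparametric approach is to assume nothing about the points.

We close both gaps. We give a polynomial-time algorithm for arbitrary matrices and arbitrary points, with one observed motion per point. The number of pairs is nearly linear in the dimension and polylogarithmic in the inverse precision (Theorem~\ref{thm:main}). The output can be rounded to exactly $K$ matrices, which solve the nonconvex problem on almost all training points and generalize to new ones (Theorem~\ref{thm:proper}). To our knowledge, this is the first efficient recovery guarantee for general transformation families.

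Our method maintains, at each point, an ellipsoid that is meant to contain the possible motions. Each round solves a trace norm relaxation in the geometry of the current ellipsoids, and then shrinks them. Two ideas make this possible with about $d$ pairs, although the relaxation has about $d^4$ variables. One is a leverage bound that survives arbitrarily severe reweighting. The other is a filter that uses the observed failures of some ellipsoids to remove other points whose failures have not been observed.

The guarantee is strong enough to give further results by short reductions. We obtain the individual transformations at each point (Corollary~\ref{cor:ica}), the exact Lie algebra (Corollary~\ref{cor:exact}), and a guarantee for data that come without pairs (Corollary~\ref{cor:nn}).

\section{Problem statement}

A matrix Lie group with generators $A_1,\dots,A_K\in\R^{d\times d}$ moves a point $x$ to $\bar x=\exp(h\sum_k t_kA_k)x$, where $h$ is a step size and $t\in\R^K$ is a vector of strengths. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

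\paragraph{Linear approximation.}
For small $h$, the motion $y=(\bar x-x)/h$ is close to $\sum_kt_kA_kx$. As in~\cite{rao,hdl}, we therefore observe pairs $(x_i,y_i)$ with
\begin{equation}\label{eq:model}
y_i=V(x_i)t_i+\xi_i,\qquad V(x):=[A_1x,\dots,A_Kx],\qquad i=1,\dots,n.
\end{equation}
The error $\xi_i$ accounts for the Taylor remainder, for noise and for mismatched pairs.

\begin{assumption}\label{ass}
The points $x_1,\dots,x_n$ are arbitrary unit vectors in $\R^d$, $d\ge2$, and the matrices are arbitrary subject to $\sum_k\|A_k\|^2\le1$. Given the points, the pairs $(t_i,\xi_i)$ are independent across $i$, with $\E\, t_it_i^\top=I$ and $\|t_i\|^2\le B$. The learner knows $K$ and $B$.
\end{assumption}

The normalizations only fix units, and a common nonsingular second moment of the strengths can be absorbed into the $A_k$. We always have $B\ge K$, and $B=O(K)$ when each strength is bounded by a constant. The error $\xi_i$ may depend on $t_i$. The matrices need not span a Lie algebra.

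\paragraph{Recovery target.}
The possible motions at $x$ form the \emph{tangent space}, the range of $V(x)$. Let $P_x$ be the orthogonal projector onto it. We estimate the covariance $\Phi^*(x):=V(x)V(x)^\top$, which determines this space and the size of the motions within it. Since the points are arbitrary, some exceptional points must be allowed: a point orthogonal to all the others reveals only one tangent vector. For the same reason, order $Kd$ pairs are necessary when $K<d$. If the points are standard basis vectors, their tangent spaces are unrelated, and each must be observed $K$ times.

\paragraph{Conventions.}
Fix $\eps,\eta\in(0,1/2]$ and write
\[
\Lambda=\big(B\eps^{-1}\log(nd/\eta)\big)^{c},
\]
where $c$ is a sufficiently large absolute constant. Running times count real arithmetic operations, comparisons and symmetric eigendecompositions.

\section{Convex learning of arbitrary transformations}

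We first show why a single unweighted relaxation does not suffice. We then describe one round of reweighting, and finally the full algorithm.

\subsection{Problem setup}

The nonconvex objective of~\cite{hdl} is
\begin{equation}\label{eq:nonconvex}
\min_{\hat A_1,\dots,\hat A_K,\ \hat t}\ \sum_{i=1}^n\Big\|\sum_k\hat t_{ik}\hat A_kx_i-y_i\Big\|.
\end{equation}
Its relaxation assigns a matrix $Z_i$ to each pair and stacks these as the rows of $Z\in\R^{n\times d^2}$. In the noiseless form, it minimizes the trace norm $\|Z\|_*$ subject to $Z_ix_i=y_i$. This can be inexact for one generator and isotropic points, however many pairs are given.

\begin{proposition}
Let $K=1$ and $A=\mathrm{diag}(1,a)$ with $a=1/100$. Let $t_i=\pm1$, $\xi_i=0$, and let the $x_i$ be independent and uniform on the circle. With probability tending to one as $n\to\infty$, every minimizer has a row $C$ such that $Cx\notin\R Ax$ for almost every $x$.
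\end{proposition}

\begin{proof}
The only feasible $Z$ with all rows in $\R A$ has $Z_i=t_iA$ and trace norm $\sqrt{n(1+a^2)}$. The fraction $q$ of points with $|x_{i1}|\le a$ tends to $(2/\pi)\arcsin a>0.006$. Replace their rows by $y_ix_i^\top$, which have norm at most $\sqrt2a$. The new matrix is feasible and has trace norm at most $\sqrt{n(1-q)(1+a^2)}+2a\sqrt{2qn}$. This is strictly smaller once $q>32a^2=0.0032$. So every minimizer has a row $C\notin\R A$, and $Cx\in\R Ax$ only when $x$ is an eigenvector of the non-scalar matrix $A^{-1}C$.
\end{proof}

We work instead with the second moment of the rows of $Z$. Identify $\R^{d\times d}$ with $\R^{d^2}$, so that $A\mapsto Ax$ is the matrix $M_x=I\otimes x^\top$. For a $d^2\times d^2$ matrix $W\succeq0$, put
\[
\Phi_W(x)=M_xWM_x^\top .
\]
Then $\Phi^*=\Phi_{W^*}$ for $W^*=\sum_k\mathrm{vec}(A_k)\mathrm{vec}(A_k)^\top$, and $\tr W^*\le d$. Without noise, $\E\, y_iy_i^\top=\Phi_{W^*}(x_i)$ is linear in $W^*$. A single regression on this identity has an error that decays only polynomially in $n$. That error hides weak tangent directions and creates false ones.

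\subsection{Learning at one scale via reweighting}

As intuition, suppose that we know matrices $U_i\succeq\Phi^*(x_i)$, which we call \emph{envelopes}. The whitened noiseless motions $U_i^{-1/2}V(x_i)t_i$ are then bounded. We may thus hope to find $\hat W$ with $-\rho U_i\preceq\Phi_{\hat W}(x_i)-\Phi^*(x_i)\preceq\rho U_i$ for a small constant $\rho$. In that case $\Phi_{\hat W}(x_i)+\rho U_i$ is again an envelope, and it is at most $\Phi^*(x_i)+2\rho U_i$. Constant relative accuracy in each round therefore gives geometric convergence.

The algorithm keeps a shrinking set $\mathcal I$ of \emph{active} indices, and we write $\avg f_i=\frac1n\sum_{i\in\mathcal I}f_i$. Given the envelopes, define
\begin{equation}\label{eq:defs}
\begin{gathered}
N_i=U_i^{-1/2}M_{x_i},\qquad Q_i=N_i^\top N_i=U_i^{-1}\otimes x_ix_i^\top,\\
H=\avg Q_i+I/d,\qquad \tilde Q_i=H^{-1/2}Q_iH^{-1/2}.
\end{gathered}
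\end{equation}
We regularize by the weighted trace norm $\tr(HW)=\|H^{1/2}WH^{1/2}\|_*$. The sample size for one round is governed by the \emph{leverages} $\|\tilde Q_i\|$. For general envelopes their average can be as large as $d^2$. The next lemma shows that it is of order $d$ when each envelope is a ball plus a term of small effective rank, whatever the condition numbers.

\begin{lemma}\label{lem:lev}
Let $U_i=\Phi_W(x_i)+\lambda I$ with $W\succeq0$ and $\lambda>0$. If $\tr(Q_iW)\le\kappa$ for all active $i$, then $\avg\|\tilde Q_i\|\le(1+\kappa)d$.
\end{lemma}

\begin{proof}
Write $\lambda U_i^{-1}=I-E_i$, so that $E_i\succeq0$ and $\tr E_i=\tr(Q_iW)\le\kappa$. Let $\Sigma=\lambda^{-1}\avg x_ix_i^\top+I/d$, $H_0=I\otimes\Sigma$ and $h_i=\lambda^{-1}x_i^\top\Sigma^{-1}x_i$. Then $\avg h_i\le d$, and
\[
H_0-H=\lambda^{-1}\avg E_i\otimes x_ix_i^\top\succeq0 .
\]
Hence $H^{-1}-H_0^{-1}\succeq0$, which gives
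\[
\|\tilde Q_i\|=\|Q_i^{1/2}H^{-1}Q_i^{1/2}\|\le h_i+\tr\big(Q_i(H^{-1}-H_0^{-1})\big).
\]
Since $\avg Q_i\preceq H$, the last term has average at most $\tr((H_0-H)H_0^{-1})=\avg h_i\tr E_i\le\kappa d$.
\end{proof}

\subsection{Learning across scales}

With only about $d$ pairs, each regression fails at some points, and we do not know which. Their envelopes become too small, so they receive ever larger weights in $H$. Left alone, they could make $\tr(HW^*)$ so large that the regularizer excludes the truth. Step 2 below prevents this. A random batch exposes some failures through unusually long whitened motions, and we discard the unread points that are aligned with them.

The parameters are
\begin{gather*}
T=\lceil2\log_2(1/\eta)\rceil,\quad \ell=\lceil\log_2d^2\rceil,\quad R=\lceil\ell\ln 2n\rceil,\quad \rho=\frac\eps4,\quad \alpha=\frac{\eps}{6RT},\\
\kappa=\frac{3KT}{\rho\alpha},\quad L=\frac{2\kappa d}{\alpha},\quad \tau=\frac{72KB}{\alpha},\quad \zeta=\frac{(\rho\alpha)^2}{600\,\tau KB\ell}.
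\end{gather*}
We use the Huber function $\psi(X)=\min_Y\{\frac12\|Y\|_F^2+2\tau\|X-Y\|_F\}$. To \emph{draw a batch} $\mathcal S$, select each active index independently with probability $\alpha$, and read $u_i=U_i^{-1/2}y_i$ for $i\in\mathcal S$. No $y_i$ is read in any other way.

\begin{algo}\label{alg}
Start with $W=0$ and all indices active. For $s=0,\dots,T-1$:
\begin{enumerate}
\item \emph{Reweight.} Set $U_i=\Phi_W(x_i)+2^{-s}I$. Deactivate each $i$ with $\tr(Q_iW)>\kappa$. Form $H$ by~\eqref{eq:defs} and keep it fixed for this round. Deactivate each $i$ with $\|\tilde Q_i\|>L$.
\item \emph{Filter.} Repeat the following $R$ times. Draw a batch $\mathcal S$ and form
\[
\bar J=\zeta I+\frac1{\alpha n}\sum_{i\in\mathcal S}\one\{\|u_i\|^2>\tau\}\,\tilde Q_i .
\]
Deactivate $\mathcal S$ and each $i$ with $\tr(\bar J^{\ell-1}\tilde Q_i)>\alpha^{-1}\tr\bar J^{\ell-1}$.
\item \emph{Solve the relaxation.} Draw a batch $\mathcal S$ and form
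\[
\hat G=\frac1{\alpha n}\sum_{i\in\mathcal S}\one\{\|u_i\|^2\le\tau\}\,N_i^\top u_iu_i^\top N_i .
\]
Find a feasible $\hat W$ whose value is within $\tau\zeta$ of the optimum of
\begin{equation}\label{eq:convex}
\min_{W'\succeq0,\ \tr(HW')\le3K}\ \avg\psi(N_iW'N_i^\top)-\langle W',\hat G\rangle .
\end{equation}
Then deactivate $\mathcal S$ and set $W\leftarrow\hat W+\rho W$.
\end{enumerate}
Return $W$.
\end{algo}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $n\ge\Lambda d$ and $\Pr(\|\xi_i\|>\eta/\Lambda)\le1/\Lambda$ for every $i$. Algorithm~\ref{alg} runs in time $\mathrm{poly}(n,d)$. With probability at least $0.99$, all but $\eps n$ of the points $x=x_i$ satisfy
\begin{gather}
\Phi^*(x)-\eta^2I\ \preceq\ \Phi_W(x)\ \preceq\ (1+\eps)\Phi^*(x)+\eta^2I,\label{eq:sandwich}\\
\tr\big((I-P_x)\Phi_W(x)\big)\le2\kappa\eta^2.\label{eq:normal}
\end{gather}
\end{theorem}

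\begin{proof}[Proof outline]
The full proof is in Section~\ref{sec:main}. We maintain the invariant $\avg\tr(U_i^{-1}\Phi^*(x_i))\le2K$, which makes $W^*$ feasible in~\eqref{eq:convex}. By Lemma~\ref{lem:lev}, step 1 discards few points, and afterwards batch sums concentrate in operator norm. The filter makes the bias from clipping at $\tau$ negligible. The relaxation then estimates the whitened covariances with small average error, which restores the invariant.
\end{proof}

The lower bound in~\eqref{eq:sandwich} says that no true motion is missed. The upper bound says that no false motion is learned. In the noiseless case $\eta$ can be exponentially small at polynomial cost. With noise, the attainable precision is linear in the noise level, up to a factor that is only polylogarithmic in $d$ and $1/\eta$.

\subsection{Extracting $K$ transformations}

The matrix $W$ may have large rank, but $K$ random samples from it suffice. Given $\hat A_1,\dots,\hat A_K$, let $\hat P_x$ project onto the span of the vectors $\hat A_kx$, and define $\res(x)=\|(I-\hat P_x)V(x)\|_F$. With the best choice of strengths, the $i$th term of~\eqref{eq:nonconvex} is at most $\sqrt B\res(x_i)+\|\xi_i\|$.

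\begin{theorem}\label{thm:proper}
In the setting of Theorem~\ref{thm:main}, let $K\le d$, and draw $\mathrm{vec}(\hat A_1),\dots,\mathrm{vec}(\hat A_K)$ independently from $N(0,W)$. With probability at least $0.9$, we have $\res(x_i)\le\Lambda\eta$ for all but $2\eps n$ indices. If the $x_i$ are i.i.d.\ from any distribution $p_X$ on the sphere, then with probability at least $0.9$,
\[
\Pr_{x\sim p_X}\big(\res(x)>\Lambda\eta\big)\le5\eps .
\]
\end{theorem}

The proof is in Section~\ref{sec:proper}. The first part holds because $K$ Gaussian vectors span a space of dimension at most $K$ stably. The second uses a random projection to reduce the $Kd^2$ learned parameters to about $K^2d$.

\subsection{Disentangling transformations}

Second moments do not change under an orthogonal mixing of the generators, so they cannot isolate the individual $A_k$. Fourth moments can. The pairs $(x\otimes x,y\otimes y)$ again follow model~\eqref{eq:model}, with points that lie on a very thin set. This is no obstacle for Theorem~\ref{thm:main}.

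\begin{corollary}\label{cor:ica}
Under Assumption~\ref{ass}, let $\xi_i=0$ and $g,\gamma\in(0,1/2]$. Let the $t_i$ be i.i.d.\ with independent centered coordinates, whose fourth moments satisfy $|m_k-3|\ge g$ and $m_k-1\ge g$. If $n\ge d^2(B\log(nd/\gamma)/(g\eps))^c$, then a polynomial-time algorithm computes $\hat V_i$ and $\hat t_i$ such that the following holds with probability at least $0.9$. For all but $\eps n$ of the indices at which the $K$th singular value of $V(x_i)$ is at least $\gamma$, there is a signed permutation matrix $\Pi_i$ with
\[
\|\hat V_i-V(x_i)\Pi_i\|\le\eps,\qquad\|\hat t_i-\Pi_i^\top t_i\|\le\eps .
\]
\end{corollary}

The proof is in Section~\ref{sec:ica}. The dependence of $\Pi_i$ on $i$ is unavoidable in this generality. If the points are basis vectors and the coordinates of $t$ are symmetric and identically distributed, then the generators can be relabeled separately at each basis vector without changing the law of the data.

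\section{Applications}

\subsection{Recovering a Lie algebra exactly}

Let $\mathcal A$ be the span of the $A_k$, and let
\[
\mathcal A^\sharp=\{C\in\R^{d\times d}: Cx\in\mathcal Ax\text{ for Lebesgue-almost every }x\}.
\]
This is the largest family with the same generic tangent spaces as $\mathcal A$. If $\mathcal A$ is a Lie algebra, these spaces form an involutive distribution on the open set where their dimension is maximal. So $\mathcal A^\sharp$ is then a Lie algebra too, and it has locally the same generic orbits.

\begin{corollary}\label{cor:exact}
Let the $A_k$ be any integer matrices with entries of size at most $2^b$, where $2^b\ge200d^3$. Let the $x_i$ be independent and uniform on $\{1,\dots,2^b\}^d$, let $\xi_i=0$, and let the strengths be as in Assumption~\ref{ass}. With probability at least $0.9$, a basis of $\mathcal A^\sharp$ can be computed exactly, using $\mathrm{poly}(d,B,b)$ pairs and time.
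\end{corollary}

\begin{proof}
The matrix $V(x)$ is integral. The product of the nonzero eigenvalues of $V(x)V(x)^\top$ is therefore a positive integer, and $P_x$ is rational with denominators at most $2^{\mathrm{poly}(d,B,b)}$. After rescaling to meet Assumption~\ref{ass}, every nonzero singular value of $V(x)$ is at least a known $\gamma=2^{-\mathrm{poly}(d,B,b)}$.

Apply Theorem~\ref{thm:main} with $\eps=1/(100d^2)$ and $\eta<\gamma/2$. Where~\eqref{eq:sandwich} holds, exactly $\mathrm{rank}\,V(x)$ eigenvalues of $\Phi_W(x)$ exceed $\gamma^2/2$. Also $w^\top\Phi_W(x)w\le\eta^2$ for unit vectors $w\in\ker P_x$, so the corresponding eigenprojector is within $\sqrt2\eta/\gamma$ of $P_x$. For a suitable $\eta=2^{-\mathrm{poly}(d,B,b)}$, continued fractions recover $P_x$ exactly. Choose $d^2$ distinct sample indices at random. With probability at least $0.98$, we know $P_x$ at all of them. Output the solution space of the linear equations $(I-P_x)Cx=0$ at these points.

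Let $r$ be the generic rank of $V(x)$. We have $C\in\mathcal A^\sharp$ exactly when all $(r+1)$-minors of $[V(x),Cx]$ vanish identically. So every $C\in\mathcal A^\sharp$ satisfies the equations at points of rank $r$. Now impose the equations one point at a time. By the Schwartz--Zippel lemma, with probability at least $1-2d/2^b$ the next point has rank $r$ and excludes a fixed current solution outside $\mathcal A^\sharp$, if there is one. After $d^2$ such points the solution space is $\mathcal A^\sharp$.
\end{proof}

\subsection{Learning from nearest neighbors}

We now consider unlabeled points, as in the generative model of~\cite{hdl}. Each point is $x=\exp(h\sum_kt_kA_k)\tilde x$, where $\tilde x$ is uniform over $N$ unknown unit templates. The strengths $t$ are centered, independent of $\tilde x$, and satisfy the moment and norm conditions of Assumption~\ref{ass}. As before, $\sum_k\|A_k\|^2\le1$ and $K\le d$.

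\begin{corollary}\label{cor:nn}
Suppose that $r:=h\sqrt B\le1/10$ and that the templates are at least $6r$ apart. There is $\Lambda'=\mathrm{poly}(B,1/\eps,\log(d/h))$ for which the following holds. From an expected $\Lambda'dN^{2/3}$ unlabeled points, in expected polynomial time, one can compute $K$ matrices that with probability at least $0.9$ satisfy $\res(x/\|x\|)\le\Lambda'h$ on a $1-\eps$ fraction of the data distribution.
\end{corollary}

\begin{proof}
Each point is within $1.1r$ of its template, so two points share a template exactly when they are within $3r$. Draw points until three share a template. This takes $O(N^{2/3})$ draws in expectation~\cite{birthday}. Call them $x,x',x''$ in order of arrival, so that $x'$ and $x''$ are the two nearest neighbors of $x$. The stopping rule depends only on the templates. Hence $x$ has the data distribution, and $t',t''$ are independent of it and of each other. Taylor expansion gives
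\[
\frac{x'-x''}{\sqrt2\,h\|x\|}=V\Big(\frac x{\|x\|}\Big)\frac{t'-t''}{\sqrt2}+\xi,\qquad\|\xi\|=O(hB).
\]
This pair satisfies Assumption~\ref{ass} with $2B$ in place of $B$. Repeat independently, and apply Theorem~\ref{thm:proper} with $\eps/5$ and $\eta=h\cdot\mathrm{poly}(B,1/\eps,\log(d/h))$. If this $\eta$ exceeds $1/2$, the claim is trivial because $\res\le1$.
\end{proof}

For large $N$, most templates are never observed. The learned transformations nonetheless apply to all but a small fraction of the data that these templates generate.

\section{Related Work and Discussion}

Lie group learning from pairs was developed with gradient and EM methods~\cite{rao,miao,sohl}, and with probabilistic models for special groups~\cite{cohen}. The closest work is~\cite{hdl}, from which we take the model, the objective~\eqref{eq:nonconvex} and the idea of a trace norm relaxation. Later guarantees concern other settings. Lie PCA~\cite{liepca} computes a Lie algebra from estimates of entire tangent spaces, and the linear system in Corollary~\ref{cor:exact} is theirs. We observe only one tangent vector per point. LieDetect~\cite{liedetect} treats a well-sampled orbit of a compact group taken from a given list. The polynomial-time discovery guarantee of~\cite{soleymani} is for subgroups of a known finite group.

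In statistics, \eqref{eq:model} is a form of the covariance regression model of Hoff and Niu~\cite{hoff}. Baby et al.~\cite{baby} obtain fast rates by iterative reweighting for a scalar response, one noise direction and Gaussian covariates. With diagonal generators and points proportional to $0/1$ vectors, the model becomes subspace estimation with missing data. There, Cao, Liang and Valiant~\cite{cao} apply a trace norm penalty to second moments, with uniformly random masks and an error that is polynomial in $1/n$. Kelner et al.~\cite{kelner} complete most rows and columns of any low-rank matrix to high precision, dropping a few in each round. Their observations are uniformly random. We allow an arbitrary design and rely on randomness in the strengths.

Several of our tools have precedents. Shrinking an upper bound on a single covariance matrix is the recursive preconditioning of Kamath et al.~\cite{kamath}. Reweighted trace minimization goes back to~\cite{fazel}, and leverage trimming is a form of outlier removal~\cite{dv}. The filter adapts spectral scores and trace-power potentials from robust statistics~\cite{dhl,dkklt}. The loss in~\eqref{eq:convex} is a matching loss in the sense of~\cite{auer}, and the last step of Corollary~\ref{cor:ica} is classical cumulant-based ICA~\cite{cardoso}. The new ingredients are Lemma~\ref{lem:lev} and the self-improving filter of Lemma~\ref{lem:filter}. Together they let a different covariance be preconditioned at every point from a nearly linear number of pairs.

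Three limitations remain. The polynomial factors are large: our proof needs $dK^5B^4\eps^{-14}$ pairs up to logarithms, and we make no claim of practical efficiency. The Taylor remainder is treated as noise, so exact recovery concerns the first-order model. Finally, the second moment of the strengths must not depend on the point. This holds in Corollary~\ref{cor:nn}, but it need not hold for nearest neighbors on a densely sampled orbit.

In summary, when strengths are random, the nonconvexity of first-order transformation learning is not a computational barrier for any family of generators or any distribution of points.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For large enough $c$, the hypotheses imply
\begin{equation}\label{eq:explicit}
n\ge\frac{10L}{\alpha\zeta^2}\ln\big(300d^2T(R+1)\big),\qquad\Pr(\|\xi_i\|>\zeta\eta)\le\zeta/2 .
\end{equation}
Let $y_i^\circ=V(x_i)t_i+\xi_i\one\{\|\xi_i\|\le\zeta\eta\}$ be the motion with gross errors removed.

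\paragraph{Concentration.}
Condition on the history before a batch is drawn. The active indices have not been read, so their pairs $(t_i,\xi_i)$ are still independent and have their original laws. All expectations below are taken under these laws, with the envelopes held fixed.

Both $\bar J-\zeta I$ and $\tau^{-1}H^{-1/2}\hat GH^{-1/2}$ have the form $\hat F=\frac1{\alpha n}\sum_{i\in\mathcal S}f_i(y_i)$ with $0\preceq f_i(\cdot)\preceq\tilde Q_i$. After step 1, we have $\|\tilde Q_i\|\le L$ and $\avg\tilde Q_i\preceq I$. Thus $\hat F$ is a sum, over active indices, of independent positive semidefinite terms of norm at most $v=L/(\alpha n)$, and their second moments sum to at most $vI$. The matrix Bernstein inequality~\cite{tropp} states that in this situation
\[
\Pr(\|\hat F-\E\hat F\|>a)\le2d^2\exp\Big(-\frac{a^2/2}{v+va/3}\Big).
\]
Take $a=\zeta/2$. Since $\Pr(y_i\ne y_i^\circ)\le\zeta/2$, the mean $\E\hat F$ is within $\zeta/2$ of $\avg\E f_i(y_i^\circ)$. Also, a Chernoff bound gives $\Pr(|\mathcal S|>2\alpha n)\le e^{-\alpha n/3}$. By~\eqref{eq:explicit} and a union bound, with probability at least $0.99$ all $T(R+1)$ batches satisfy
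\begin{equation}\label{eq:event}
|\mathcal S|\le2\alpha n,\qquad\|\hat F-\avg\E f_i(y_i^\circ)\|\le\zeta .
\end{equation}
We assume this event from now on.

\paragraph{One round.}
Fix a round $s$ and define
\[
X_i^*=N_iW^*N_i^\top,\qquad\sigma_i=\tr X_i^*,\qquad u_i^\circ=U_i^{-1/2}y_i^\circ,\qquad\pi_i=\Pr(\|u_i^\circ\|^2>\tau).
\]
Let $v_i=U_i^{-1/2}V(x_i)t_i$. Since $2^{-s}\ge\eta^2$,
\begin{equation}\label{eq:v}
\E\, v_iv_i^\top=X_i^*,\qquad\|v_i\|^2\le B\sigma_i,\qquad\|u_i^\circ-v_i\|\le\zeta .
\end{equation}
The next two lemmas assume the invariant
\begin{equation}\label{eq:inv}
\avg\sigma_i\le2K\quad\text{at the start of the round}.
\end{equation}
As $\tr W^*\le d$, the invariant implies $\tr(HW^*)\le3K$.

\begin{lemma}\label{lem:filter}
After step 2, $\avg\pi_i\sigma_i\le15K\ell\zeta$.
\end{lemma}

\begin{proof}
For the current active set, let $J=\avg\pi_i\tilde Q_i$. Then
\begin{equation}\label{eq:J}
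\avg\pi_i\sigma_i=\tr(JH^{1/2}W^*H^{1/2})\le3K\|J\| .
\end{equation}
If $\|u_i^\circ\|^2>\tau$, then $\|v_i\|^2>\tau/4$. So by~\eqref{eq:v}, $\pi_i>0$ forces $\sigma_i>\tau/(4B)$. Together with~\eqref{eq:J}, this gives
\begin{equation}\label{eq:mass}
\avg\pi_i\le\frac{12KB}{\tau}\|J\|=\frac\alpha6\|J\| .
\end{equation}
Thus a smaller $J$ implies rarer failures, which in turn lets the filter reduce $J$ further.

Let $J$ and $J'$ be the values before and after one repetition. By~\eqref{eq:event}, we have $0\preceq J'\preceq J\preceq\bar J\preceq J+2\zeta I$. If $w$ is a unit eigenvector of $J'$ with eigenvalue $a$, then Jensen's inequality gives $w^\top\bar J^{\ell-1}w\ge(w^\top\bar Jw)^{\ell-1}\ge a^{\ell-1}$. Hence $\tr J'^{\,\ell}\le\tr(\bar J^{\ell-1}J')$.

Write $\|\cdot\|_\ell$ for the Schatten norm, and note that $\|I\|_\ell=(d^2)^{1/\ell}\le2$. The deactivation rule, \eqref{eq:mass} and H\"older's inequality give
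\[
\|J'\|_\ell^\ell\le\tr(\bar J^{\ell-1}J')\le\frac{\tr\bar J^{\ell-1}}{\alpha}\cdot\frac\alpha6\|J\|\le\frac13\|\bar J\|_\ell^\ell .
\]
Therefore $\|J'\|_\ell\le e^{-1/\ell}(\|J\|_\ell+4\zeta)$. Initially $J\preceq I$, so after $R$ repetitions
\[
\|J\|\le2e^{-R/\ell}+4\ell\zeta\le1/n+4\ell\zeta\le5\ell\zeta .
\]
Now apply~\eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:reg}
In step 3, the matrices $\hat X_i=N_i\hat WN_i^\top$ satisfy $\avg\|\hat X_i-X_i^*\|_F\le\rho\alpha$.
\end{lemma}

\begin{proof}
Let $C_i=\E[u_i^\circ u_i^{\circ\top}\one\{\|u_i^\circ\|^2\le\tau\}]$, so that $\|C_i\|_F\le\tau$. By~\eqref{eq:v},
\[
\|X_i^*-C_i\|_F\le B\pi_i\sigma_i+2\zeta\sqrt{\sigma_i}+\zeta^2\le B\pi_i\sigma_i+\zeta(\sigma_i+2).
\]
Lemma~\ref{lem:filter} and~\eqref{eq:inv} then give $\beta:=\avg\|X_i^*-C_i\|_F\le20KB\ell\zeta$. Define
\begin{align*}
D_i(X)&=\psi(X)-\langle X,C_i\rangle+\tfrac12\|C_i\|_F^2\\
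&=\min_Y\big\{\tfrac12\|Y-C_i\|_F^2+2\tau\|X-Y\|_F-\langle X-Y,C_i\rangle\big\}.
\end{align*}
The choice $Y=C_i$ shows that $D_i(X)\le3\tau\|X-C_i\|_F$. At the minimizing $Y$, we have $D_i(X)\ge\frac12\|Y-C_i\|_F^2+\tau\|X-Y\|_F$, so
\begin{equation}\label{eq:D}
\|X-C_i\|_F\le\sqrt{2D_i(X)}+D_i(X)/\tau .
\end{equation}

Put $G=\avg N_i^\top C_iN_i$. Up to an additive constant, the objective~\eqref{eq:convex} equals $\avg D_i(N_iW'N_i^\top)-\langle W',\hat G-G\rangle$. By~\eqref{eq:event}, the last term has absolute value at most $3K\tau\zeta$ for every feasible $W'$. Comparing $\hat W$ with the feasible matrix $W^*$ yields
\[
\avg D_i(\hat X_i)\le3\tau\beta+6K\tau\zeta+\tau\zeta\le e_0:=67\tau KB\ell\zeta\le(\rho\alpha)^2/8 .
\]
By~\eqref{eq:D} and Cauchy--Schwarz, $\avg\|\hat X_i-X_i^*\|_F\le\sqrt{2e_0}+e_0/\tau+\beta\le\rho\alpha$.
\end{proof}

\paragraph{The invariant.}
In round $0$ we have $U_i=I$ and $\sigma_i\le1$. Suppose that~\eqref{eq:inv} holds in round $s$, and let $\delta_i=\|\hat X_i-X_i^*\|$. The next envelope is
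\begin{equation}\label{eq:update}
U_i^+=U_i^{1/2}(\hat X_i+\rho I)U_i^{1/2}+(\tfrac12-\rho)2^{-s}I .
\end{equation}
We have $X_i^*\preceq(1+\delta_i/\rho)(\hat X_i+\rho I)$, and $X_i^*$ has rank at most $K$. So the next value of $\sigma_i$ satisfies
\[
\sigma_i^+\le\tr\big((\hat X_i+\rho I)^{-1}X_i^*\big)\le K(1+\delta_i/\rho).
\]
By Lemma~\ref{lem:reg}, $\avg\sigma_i^+\le K(1+\alpha)\le2K$. Hence~\eqref{eq:inv} holds in every round.

\paragraph{Counting the exceptions.}
Since $U_i^+\succeq\rho U_i$, we have
\[
\tr\big(Q_i^+(\hat W+\rho W)\big)\le\rho^{-1}\tr(Q_i\hat W)+\tr(Q_iW).
\]
Moreover $\avg\tr(Q_i\hat W)\le3K$. Thus $\avg\tr(Q_iW)\le3KT/\rho=\alpha\kappa$ at the start of each round, and also after the last round, where we set $U_i=\Phi_W(x_i)+2^{-T}I$.

By Markov's inequality and Lemma~\ref{lem:lev}, step 1 deactivates at most $2\alpha n$ indices. Since $\avg\tilde Q_i\preceq I$, each score test in step 2 deactivates at most $\alpha n$. The batches account for at most $2(R+1)\alpha n$ indices per round. By Lemma~\ref{lem:reg}, at most $\alpha n$ active indices have $\delta_i>\rho$ in each round.

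Call $i$ \emph{good} if it is active at the end, has $\delta_i\le\rho$ in every round, and has $\tr(Q_iW)\le\kappa$ after the last round. At most $((3R+5)T+1)\alpha n\le\eps n$ indices are not good.

\paragraph{Accuracy.}
Fix a good index, and write $U^{(s)}$ for its envelope in round $s$ and $\Phi^*$ for $\Phi^*(x_i)$. By~\eqref{eq:update},
\[
\Phi^*\preceq U^{(s+1)}\preceq\Phi^*+2\rho U^{(s)}+2^{-s-1}I .
\]
Since $2\rho(1+\eps)\le\eps$ and $4\rho\le1/2$, induction gives $U^{(s)}\preceq(1+\eps)\Phi^*+2^{1-s}I$. As $U^{(T)}=\Phi_W(x_i)+2^{-T}I$ and $2^{-T}\le\eta^2$, this proves~\eqref{eq:sandwich}. Inverting the upper bound gives $(U^{(T)})^{-1}\succeq2^{T-1}(I-P_{x_i})$. Combined with $\tr(Q_iW)\le\kappa$, this proves~\eqref{eq:normal}.

\paragraph{Running time.}
In the variable $H^{1/2}W'H^{1/2}$, the feasible set of~\eqref{eq:convex} consists of the positive semidefinite matrices of trace at most $3K$. The objective is convex, and its gradient has operator norm at most $2\tau+\tau/\alpha$. The projected subgradient method therefore reaches accuracy $\tau\zeta$ in $\mathrm{poly}(n,d)$ steps. All other steps are linear algebra. \qed

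\section{Proof of Theorem~\ref{thm:proper}}\label{sec:proper}

\paragraph{Rounding.}
Fix a point $x$ that satisfies~\eqref{eq:sandwich} and~\eqref{eq:normal}. Write $V=V(x)$, $P=P_x$ and $F=M_xW^{1/2}$. The learned vectors $\hat A_kx$ are the columns of $F\Gamma$, where $\Gamma$ is a $d^2\times K$ standard Gaussian matrix. Since $VV^\top\preceq FF^\top+\eta^2I$, we can write $V=FC+E$ with $\|C\|\le1$ and $\|E\|\le\eta$.

Choose $O\in\R^{d^2\times K}$ with orthonormal columns whose span contains the row space of $PF$. Put $C'=(O^\top\Gamma)^{-1}O^\top C$. Then $PF\Gamma C'=PFC=V-PE$, so
\[
\res(x)\le\|V-F\Gamma C'\|_F\le\sqrt K\eta+\|(I-P)F\Gamma\|_F\,\|(O^\top\Gamma)^{-1}\| .
\]
By~\eqref{eq:normal}, $\E\|(I-P)F\Gamma\|_F^2\le2K\kappa\eta^2$. The norm of each row of $(O^\top\Gamma)^{-1}$ is distributed as $1/|N(0,1)|$, so $\|(O^\top\Gamma)^{-1}\|\le K^{3/2}/\theta$ with probability at least $1-\theta$. Take $\theta=\eps/200$. With probability at least $1-\eps/100$,
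\[
\res(x)\le r:=\big(\sqrt K+K^2\sqrt{2\kappa}\,\theta^{-3/2}\big)\eta\le\Lambda\eta/4 .
\]
By Markov's inequality and Theorem~\ref{thm:main}, with probability at least $0.98$ this holds at all but $2\eps n$ sample points.

\paragraph{Generalization.}
For the analysis only, let $\Omega\in\R^{m\times d}$ have independent $N(0,1/m)$ entries, where $m=O(K+\log(1/\eps))$. Define $\res^\Omega$ like $\res$, using the matrices $\Omega A_k$ and $\Omega\hat A_k$. For fixed $x$ and $\hat A$, with probability at least $1-\eps/100$ the map $\Omega$ preserves norms within a factor of $2$ on the span of the $2K$ vectors $A_kx,\hat A_kx$. In that case $\frac12\res(x)\le\res^\Omega(x)\le2\res(x)$. By Markov's inequality, with probability at least $0.98$ this fails on at most $\eps n$ sample points and on a set of $p_X$-measure at most $\eps$.

Fix $\Omega$. The sets $\{x:\res^\Omega(x)\le2r\}$ are parameterized by the $Kmd$ entries of the matrices $\Omega\hat A_k$. Membership holds exactly when some subfamily $\mathcal J$ of the vectors $\Omega\hat A_kx$, possibly empty, satisfies
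\[
\det\mathrm{Gram}(\mathcal J)>0,\qquad\sum_k\det\mathrm{Gram}(\mathcal J,\Omega A_kx)\le4r^2\det\mathrm{Gram}(\mathcal J).
\]
A class with $q$ real parameters, defined by a Boolean formula in $a$ polynomial inequalities of degree at most $D$, has VC dimension at most $2q\log_2(8eDa)$~\cite{gj}. Here $a\le2^{K+1}$ and $D=O(K)$, so the dimension is $O(K^2md)$. Since $n\ge\Lambda d$, with probability at least $0.99$ the empirical and true measures of all these sets differ by at most $\eps$.

On the intersection of these events, $\res^\Omega>2r$ on at most $3\eps n$ sample points, and hence on a set of measure at most $4\eps$. So $\res>4r$ on a set of measure at most $5\eps$. \qed

\section{Proof of Corollary~\ref{cor:ica}}\label{sec:ica}

The functions $1$, $t_kt_l$ for $k<l$, and $(t_k^2-1)/\sqrt{m_k-1}$ are orthonormal, and their squares sum to at most $4B^2/g$. With these as strengths, the pairs $(x\otimes x,y\otimes y)$ follow~\eqref{eq:model} with generators
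\[
\sum_kA_k\otimes A_k,\qquad A_k\otimes A_l+A_l\otimes A_k,\qquad\sqrt{m_k-1}\,A_k\otimes A_k .
\]
Their squared norms sum to at most $4B$, so dividing $y\otimes y$ by $2\sqrt B$ meets Assumption~\ref{ass} in dimension $d^2$. Let $\delta=(g\eps/B)^{c'}$ for a large constant $c'$. Apply Theorem~\ref{thm:main} to both the original and the lifted pairs, with $\delta$ in place of $\eps$ and with $\eta=\delta\gamma^2$. Fix a point at which~\eqref{eq:sandwich} holds for both runs and at which $V=V(x)$ has $K$th singular value at least $\gamma$.

The top $K$ eigenpairs of $\Phi=\Phi_W(x)$ give a whitening matrix $\Psi\in\R^{K\times d}$ with $\Psi\Phi\Psi^\top=I$ and $\|\Psi\|^2\le2/\gamma^2$. By~\eqref{eq:sandwich}, $\Psi V$ is within $O(\delta)$ of an orthogonal matrix $S$, with columns $s_k$. Undo the scaling in the estimate from the lifted run, and conjugate it by $\Psi\otimes\Psi$. By~\eqref{eq:sandwich} again, the result is the matrix of fourth moments of $St$, up to $O(\delta B^2)$ in operator norm. Subtracting the fourth moments of a standard Gaussian leaves $\sum_k(m_k-3)s_k^{\otimes4}$, up to the same error.

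Contract two indices with a $K\times K$ standard Gaussian matrix $\Xi$, and symmetrize. We obtain
\[
\sum_k(m_k-3)(s_k^\top\Xi s_k)\,s_ks_k^\top+O(\delta B^2\|\Xi\|_F),
\]
where the $s_k^\top\Xi s_k$ are independent standard Gaussians. With probability at least $1-\eps/200$, the eigenvalue gaps of the main term are $\Omega(g\eps/K^2)$ and $\|\Xi\|_F=O(K/\sqrt\eps)$. By the Davis--Kahan theorem, the matrix $\hat S$ of eigenvectors is then within $\delta\cdot\mathrm{poly}(B/(g\eps))$ of $S\Pi$, for some signed permutation $\Pi$.

Output $\hat t=\hat S^\top\Psi y$ and $\hat V=\Phi\Psi^\top\hat S$. The bound on $\hat t$ follows from $\Psi y=\Psi Vt$. For $\hat V$, the matrix $D=\Phi-VV^\top+\eta^2I$ satisfies $0\preceq D\preceq\delta VV^\top+2\eta^2I$. Hence $\|D\Psi^\top\|^2\le\|D\|\,\|\Psi D\Psi^\top\|=O(\delta^2)$, and so $\Phi\Psi^\top=VS^\top+O(\delta)$. For large $c'$, both errors are at most $\eps$. By Markov's inequality, with probability at least $0.99$ the contraction fails at no more than $\eps n/2$ points. The two runs exclude at most $2\delta n$ further points. \qed

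\end{document}
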